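# Exponential barriers to tempering and path sampling in latent Dirichlet allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempering and path sampling join a prior to a posterior through intermediate distributions. Yao et al. (2025) saw their adaptive algorithm fail on latent Dirichlet allocation (LDA), attributed this to error in the estimated normalizing function, and predicted that the geometric path generically fails as data accumulate. We prove this prediction for LDA and show that the failure survives both exact normalizing constants and a change of path. With at least three topics, a correctly specified model, and almost any true topics, the geometric path has a bottleneck that is exponentially narrow in the number of documents. With at least four topics, Dirichlet parameter at most one, and a generic document law, one such bottleneck blocks every path that lies between prior and posterior in likelihood ratio order, provided the best fit does not merge all topics but one. The cause is the symmetry among topic labels. We also show that adaptation can have a false fixed point with a flat temperature marginal, and that a path which adds documents one at a time has no exponential barrier.

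## 1. Introduction

A tempering sampler can travel between prior and posterior only if two conditions hold:

1. The normalizing function $z(\lambda)$ is known well enough to give every temperature a reasonable marginal probability.

2. The regions that carry the distributions along the path join up.

Yao et al. (2025) developed continuous adaptive path sampling (CAPS) to secure the first condition. It failed on an LDA model with five topics and Dirichlet parameter $0.1$. They traced the failure to the large scale of $\log z$ and connected it to poor model fit. They also asked whether a better base distribution or path would avoid such problems.

We show that for LDA the second condition fails as the corpus grows. Theorem 1 gives an explicit criterion, in the first three moments of the word counts, for the geometric path to have an exponential bottleneck. The criterion holds for almost every correctly specified model with at least three topics.

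The usual response to a bottleneck in temperature is to control the log likelihood directly, as multicanonical methods do. Theorem 2 shows that with at least four topics this generically fails too. It covers every reweighting by the likelihood that lies between prior and posterior, even one chosen with complete knowledge of the posterior.

The mechanism is as follows. At high temperature all topics coincide, so they must separate somewhere on the way to the posterior. Two equal topics can drift apart gradually. For three or more, the free energy has a term cubic in the separation, so it is improved by a distant configuration before the merged one becomes unstable. Controlling the log likelihood allows the first topic to separate gradually. After that, it changes the free energy only at fourth order and cannot offset the cubic term.

### 1.1. Previous work

Exponential lower bounds for tempering are known for particular targets. These include the mean-field Potts model (Bhatnagar and Randall, 2004) and Gaussian mixtures with unequal covariances (Woodard et al., 2009; Ge et al., 2018). Chehab et al. (2024) construct examples in which the geometric path worsens functional inequalities exponentially. Slow mixing of the untempered Gibbs sampler for LDA is studied by Jonasson (2017) and Jonasson and Magnusson (2021). We know of no earlier lower bound for tempering that holds for generic data in a standard statistical model, for either the geometric path or the wider class considered here.

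Several of our ingredients are classical. The cubic criterion for a discontinuous transition is due to Landau (1937), and its counterpart in bifurcation theory to Ihrig and Golubitsky (1984). The splitting of clusters during deterministic annealing was analyzed by Rose et al. (1990) and, using permutation symmetry, by Parker et al. (2010). Discontinuous transitions at fixed energy occur in physical models (Barré et al., 2001), and our use of large deviations to compare ensembles follows Ellis et al. (2000). Our contribution is to prove that in LDA the cubic term is generically present wherever it is needed, including at topics with zero entries, and to deduce a barrier common to all paths.

### 1.2. Outline

Section 2 defines the model and the paths. Section 3 states the two theorems. Section 4 draws consequences for samplers and for adaptation, and gives a path without the barrier. Section 5 discusses limitations. The longer proofs are in the appendices.

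## 2. The model and its tempering paths

**Model.** A document is a nonzero vector $y\in\mathbb N^V$ of word counts, with $V\ge2$ and length $|y|$. In LDA (Blei et al., 2003), the topics $\phi=(\phi_1,\dots,\phi_K)$ are probability vectors over the words. We allow any topic prior with a positive density. Document $j$ has topic proportions $\theta_j$, drawn independently from $D=\text{Dirichlet}(\alpha,\dots,\alpha)$. Writing $\theta\phi=\sum_k\theta_k\phi_k$, the average log likelihood of $n$ documents is

$$\mathcal L_n(\boldsymbol\theta,\phi)=\frac1n\sum_{j=1}^n\ell(y_j,\theta_j\phi),\qquad \ell(y,\xi)=\sum_w y_w\log\xi_w\le0 .$$

We denote the joint prior by $\pi_0$ and the posterior by $\pi_1$.

**Data.** We fix $V$, $K$ and the priors, and let $n\to\infty$. The empirical law $P_n$ of the documents is assumed to satisfy $\sum_y|y|\,|P_n(y)-P(y)|\to0$, as it does almost surely for independent draws from $P$. Under $P$, every word has positive mean count, and $\sum_yP(y)C^{|y|}<\infty$ for all $C$. Bounded and Poisson lengths both qualify. The law $P$ need not come from the model. With $\theta\sim D$, put

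$$m_y(\lambda,\phi)=\mathrm E\,e^{\lambda\ell(y,\theta\phi)},\qquad F(\lambda,\phi)=\sum_yP(y)\log m_y(\lambda,\phi).$$

A *best fit* is a maximizer of the population log likelihood $F(1,\cdot)$.

**Bridges.** The geometric path is $\pi_\lambda=e^{n\lambda\mathcal L_n}\pi_0/z(\lambda)$ for $0\le\lambda\le1$. More generally, a *bridge* is a distribution

$$\pi_g\propto e^{n\,g(\mathcal L_n)}\pi_0,\qquad g\text{ nondecreasing and 1-Lipschitz}.$$

Equivalently, $\pi_g/\pi_0$ and $\pi_1/\pi_g$ are both nondecreasing functions of the likelihood. The function $g$ may depend on $n$ and on the data. Bridges include the mixtures of prior and posterior, the optimal path of Gelman and Meng (1998), and the $q$-paths of Masrani et al. (2021). They also include the likelihood capped at a moving level, and multicanonical weights (Berg and Neuhaus, 1992) whose effective inverse temperature stays in $[0,1]$.

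**Broken families.** Let $d(\boldsymbol\theta,\boldsymbol\theta')=n^{-1}\sum_j|\theta_j-\theta_j'|_1$. A family of bridges is *broken* if there are $r,c>0$ with the following property. For all large $n$, there are sets $A_0,A_1$ of values of $\boldsymbol\theta$, at distance at least $r$ from each other, such that

$$\pi_0(A_0),\quad \pi_1(A_1),\quad \inf_{\pi\text{ in the family}}\pi(A_0\cup A_1)\quad\text{are all at least }1-e^{-cn}.$$

**Generic laws.** Start from any law $P_0$ as above, and choose numbers $\delta_y>0$, as small as desired, with $\sum_y\delta_yC^{|y|}<\infty$ for all $C$. Draw $\epsilon_y$ independently and uniformly from $[0,\delta_y]$, and set

$$P(y)\propto P_0(y)+\epsilon_y. \tag{1}$$

A property holds for *generic* $P$ if it holds with probability one for every such $P_0$ and $(\delta_y)$. This is a version of prevalence, the infinite-dimensional form of "almost every" (Hunt et al., 1992).

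## 3. Barriers between prior and posterior

### 3.1. The geometric path

Let $\bar x=\mathrm E_Py/\mathrm E_P|y|$ be the overall word frequencies, and let $T=\{u\in\mathbb R^V:\sum_wu_w=0\}$. For $u\in T$, write $s_i=\sum_wy_w(u_w/\bar x_w)^i$ and define

$$H(u)=\mathrm E_P\,s_2,\qquad J(u)=\mathrm E_P\,s_1^2,\qquad \lambda_c=\inf_{u\ne0}\frac{H(u)}{J(u)},$$

$$\kappa(u)=\mathrm E_P\left(\lambda_c^2s_1^3-3\lambda_cs_1s_2+2s_3\right).$$

The quadratic forms $H$ and $J$ are the two versions of the Fisher information in the one-topic model. Thus $\lambda_c<1$ says that the counts are overdispersed in some direction.

**Theorem 1.** *Let $K\ge3$ and $\alpha>0$. Suppose that $\lambda_c\le1$, and that $\kappa(u)\neq0$ for some $u\in T$ with $H(u)=\lambda_cJ(u)$. Then the geometric path is broken.*

**Corollary 1.** *Let $K\ge3$ and $\alpha>0$.*

1. *Generate the documents from the model with topics $\phi^*$. Let their lengths be independent of the topic proportions and at least three with positive probability. For Lebesgue-almost every $\phi^*$, the geometric path is almost surely broken.*

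2. *For generic $P$, the geometric path is broken whenever $\lambda_c\le1$.*

### 3.2. All bridges

**Theorem 2.** *Let $K\ge4$ and $0<\alpha\le1$. For generic $P$, if no best fit has $K-1$ equal topics, then the family of all bridges is broken.*

**Corollary 2.** *Let $K\ge4$ and $0<\alpha\le1$. Let $P_0$ be the law of the model with any distinct positive topics and with Poisson lengths conditioned to be positive. If $\sum_y\delta_y|y|$ is small enough, then for almost every $P$ in (1) the family of all bridges is broken.*

**Remarks**

1. The sets $A_0,A_1$ and the constants in Theorem 2 do not depend on the bridge. Running several paths together, or using a multidimensional temperature, leaves the barrier in place.

2. Neither theorem assumes that the posterior has spurious modes. The barrier is a property of the path.

3. The values $K=5$ and $\alpha=0.1$ used by Yao et al. (2025) are in the range of both theorems.

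## 4. Consequences for sampling and adaptation

### 4.1. No choice of weights helps

**Corollary 3.** *Let $(\pi_a)$ be members of a broken family, with constants $r,c$, and let $p$ be any distribution of the index $a$. Consider a Markov chain on $(\boldsymbol\theta,\phi,a)$ whose steps preserve $p(da)\pi_a$ and move $\boldsymbol\theta$ by less than $r$. In stationarity, the chain visits both $A_0$ and $A_1$ within $S$ steps with probability at most $Se^{-cn}$. If the indices with $\pi_a=\pi_0$ have mass $p_0$, and the chain starts in equilibrium on those indices, it reaches $A_1$ within $S$ steps with probability at most $Se^{-cn}/p_0$.*

*Proof.* A trajectory that visits both sets must lie outside their union at one of the $S-1$ intermediate times. In stationarity, each of these events has probability at most $e^{-cn}$. For the second claim, the law at every time is at most $1/p_0$ times the stationary law, and the initial state misses $A_0$ with probability at most $e^{-cn}$. □

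**Remarks**

1. The temperature marginal $p$ is arbitrary. The bound therefore covers exact normalizing constants, every link function, and any weights that an adaptation phase may produce.

2. A step may change $\phi$ and $a$ arbitrarily. Updating one document moves $\boldsymbol\theta$ by at most $2/n$, so Gibbs and Metropolis-within-Gibbs sweeps are covered. For parallel tempering, apply the same union bound to all replicas.

3. For Hamiltonian Monte Carlo, count leapfrog steps. These preserve volume. From a stationary start, a leapfrog point with energy error at most $\Delta$ therefore has density at most $e^\Delta$ times the target. The bound holds with this extra factor for trajectories stopped at error $\Delta$, provided no single leapfrog step moves $\boldsymbol\theta$ by $r$.

### 4.2. A false fixed point of adaptive path sampling

A flat temperature marginal is the natural sign that adaptation has converged. Under the conditions of Theorem 1 it can be misleading.

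**Proposition 1.** *Under the assumptions of Theorem 1, there are $\lambda_1\in(0,\lambda_c)$, constants $r,c>0$, and for large $n$ a set $A$ with $\pi_0(A)\ge1-e^{-cn}$, such that the following holds. Put $\tilde z(\lambda)=\int_Ae^{n\lambda\mathcal L_n}d\pi_0$. Let $\Pi\propto e^{n\lambda\mathcal L_n}\pi_0/\tilde z(\lambda)$ for $0\le\lambda\le\lambda_1$, and let $\widetilde\Pi$ be $\Pi$ conditioned on $A$.*

1. *Under $\widetilde\Pi$ the temperature is uniform, and path sampling returns $\tilde z$: $\mathrm E(n\mathcal L_n\mid\lambda)=(\log\tilde z)'(\lambda)$.*

2. *A sampler for $\Pi$ that starts from $\widetilde\Pi$ and moves $\boldsymbol\theta$ by less than $r$ per step is within total variation distance $Se^{-cn}$ of $\widetilde\Pi$ after $S$ steps.*

3. *The answer is wrong by an amount of order $n$: $\log z(\lambda_1)-\log\tilde z(\lambda_1)\ge cn$.*

### 4.3. A path without the barrier

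Data tempering (Chopin, 2002; van de Meent et al., 2014) uses the posteriors $\pi^{(m)}$ of $(\phi,\theta_1,\dots,\theta_m)$ given the first $m$ documents. In general these are not bridges. Consider the Metropolis chain for their uniform mixture over $0\le m\le n$. With equal probability it proposes to append $\theta_{m+1}\sim D$ or to delete $\theta_m$. At $m=0$, the second move instead redraws $\phi$ from its prior.

**Proposition 2.** *Suppose that $P$ has finite support containing every document, and that the topics have independent Dirichlet priors. For a suitable ordering of the documents, this chain has spectral gap at least $n^{-C}$ for all large $n$, where $C$ does not depend on $n$.*

This chain also changes one document per step, so the exponential cost in Corollary 3 cannot be blamed on local moves alone. Our exponent $C$ grows with $KV$, and we do not propose the chain as a practical algorithm.

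## 5. Discussion

### 5.1. The base distribution

The proofs of Theorems 1 and 2 use the topic prior only through the fact that every nonempty open set has mass $e^{-o(n)}$. It can be replaced along the path by any family of distributions that has this property uniformly. A base distribution for the topics can thus remove the barrier only if it rules out some region at an exponential rate.

### 5.2. Limitations

The results are asymptotic with a fixed vocabulary. We give no numerical value for $c$, so we have not shown that this barrier caused the particular failure reported by Yao et al. (2025).

Theorem 2 applies arbitrarily close to correctly specified laws, but we have not proved it for those laws themselves. It also leaves open $\alpha>1$ and the hard likelihood constraints of nested sampling (Skilling, 2006).

Corollary 3 concerns samplers that preserve a distribution on the path. It does not prevent an annealing run from reaching a posterior mode out of equilibrium.

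### 5.3. Recommendations

For large topic models, a more accurate normalizing function or a different link function will not generally make likelihood tempering mix. Nor is such a failure evidence of poor fit, since it occurs when the model is true. It is more promising to temper the number of documents.

## Appendix A. Variational formulas

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1. Where the bridges concentrate

Let $\mathcal K$ be the set of laws of a pair $(y,\theta)$ whose first marginal is $P$ or one of the $P_n$. Give it the Wasserstein metric $W$ with cost $\mathbf 1\{y\ne y'\}+|\theta-\theta'|_1$. Then $\mathcal K$ is compact, and $|y|$ is uniformly integrable over it. The empirical measure $\hat\mu_n=n^{-1}\sum_j\delta_{(y_j,\theta_j)}$ lies in $\mathcal K$ and is a 1-Lipschitz function of $\boldsymbol\theta$.

Put $\bar\mu=P\otimes D$. Let $I(\mu)=\mathrm{KL}(\mu\,\|\,\bar\mu)$ if the first marginal of $\mu$ is $P$, and $I(\mu)=\infty$ otherwise. This function is lower semicontinuous. We use Sanov's theorem for independent, non-identically distributed variables (Dawson and Gärtner, 1987, Theorem 3.5), in the following form. For each $\mu\in\mathcal K$:

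- if $a<I(\mu)$, then some neighborhood $U$ of $\mu$ has $\pi_0(\hat\mu_n\in U)\le e^{-an}$ for large $n$;
- if $a>I(\mu)$, then every neighborhood $U$ of $\mu$ has $\pi_0(\hat\mu_n\in U)\ge e^{-an}$ for large $n$.

Define

$$\mathcal L(\mu,\phi)=\int\ell(y,\theta\phi)\,d\mu,\qquad \mathcal L(\mu)=\sup_\phi\mathcal L(\mu,\phi),$$

so that $\mathcal L_n=\mathcal L(\hat\mu_n,\phi)$. Let $\bar\phi=(\bar x,\dots,\bar x)$ and $\bar\ell=\mathrm E_P\,\ell(y,\bar x)$.

**Lemma 1.** *The function $\mathcal L(\mu)$ is finite and continuous on $\mathcal K$. On $\{I<\infty\}$ it is at least $\bar\ell$, and it is attained at a unique $\hat\phi(\mu)$ that depends continuously on $\mu$. Moreover $\hat\phi(\bar\mu)=\bar\phi$.*

*Proof.* The function $\mathcal L(\mu,\phi)$ is jointly upper semicontinuous on a compact space. By uniform integrability, it is continuous wherever $\phi$ has positive entries. Mixing each topic with the uniform vector, with weight $\epsilon$, lowers $\ell$ by at most $-|y|\log(1-\epsilon)$. So the supremum can be taken over positive $\phi$. This gives attainment and continuity, and shows that limits of maximizers are maximizers.

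If $I(\mu)<\infty$, then $\theta$ has a density given $y$. Since every word occurs, $\mathcal L(\mu,\cdot)$ is strictly concave where it is finite, and the maximizer is unique. Also $\mathcal L(\mu,\bar\phi)=\bar\ell$. Finally, $\mathrm E_P\,\ell(y,\xi)$ is maximized only at $\xi=\bar x$, which gives $\hat\phi(\bar\mu)=\bar\phi$. □

Call $\phi$ *admissible* if each word has positive probability in some topic. Every $\hat\phi(\mu)$ is admissible. For admissible $\phi$, the Gibbs variational principle gives

$$F(\lambda,\phi)=\max_\mu\{\lambda\mathcal L(\mu,\phi)-I(\mu)\},\quad\text{attained only at}\quad \mu_{\lambda,\phi}=\frac{e^{\lambda\ell(y,\theta\phi)}}{m_y(\lambda,\phi)}\,\bar\mu. \tag{2}$$

Let $\Gamma(\lambda)$ be the set of maximizers of $\lambda\mathcal L(\mu)-I(\mu)$. Then $\Gamma(0)=\{\bar\mu\}$. If $\lambda>0$ and $\mu\in\Gamma(\lambda)$, then by (2), $\phi=\hat\phi(\mu)$ maximizes $F(\lambda,\cdot)$ and $\mu=\mu_{\lambda,\phi}$.

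Say that $\mu'$ *dominates* $\mu$ if

$$I(\mu')+\big(\mathcal L(\mu)-\mathcal L(\mu')\big)_+<I(\mu),$$

and let $\Gamma_*$ be the set of undominated measures. It contains $\Gamma(\lambda)$ for all $\lambda\in[0,1]$, and $I$ is finite on it. Because $\mathcal L$ is continuous and $I$ is lower semicontinuous, both $\Gamma_*$ and $\{(\lambda,\mu):\lambda\in[0,1],\ \mu\in\Gamma(\lambda)\}$ are compact.

**Lemma 2.** *Let $\Gamma=\bigcup_{0\le\lambda\le1}\Gamma(\lambda)$ for the geometric path, and $\Gamma=\Gamma_*$ for the family of all bridges. Suppose that $\Gamma^0\subset\Gamma$ is relatively open and closed, contains $\bar\mu$, and is disjoint from $\Gamma(1)$. Then the family is broken.*

*Proof.* Take $\mu,\mu'\in\mathcal K$ and numbers $e>\mathcal L(\mu)$, $a<I(\mu)$, $e'<\mathcal L(\mu')$, $a'>I(\mu')$. By the proof of Lemma 1, $\mathcal L(\cdot,\cdot)>e'$ on the product of a neighborhood of $\mu'$ and a nonempty open set of topics. Hence $\pi_0(\mathcal L_n>e')\ge e^{-a'n}$ for large $n$. It follows that $\mu$ has a neighborhood $U$ such that, for large $n$ and all bridges at once,

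$$\pi_g(\hat\mu_n\in U)\le\exp\big\{n\,[\,g(e)-g(e')-a+a'\,]\big\}. \tag{3}$$

We have $g(e)-g(e')\le(e-e')_+$. So if $\mu'$ dominates $\mu$, the four numbers can be chosen to make the bracket negative, uniformly in $g$. Likewise, if $\mu\notin\Gamma(\lambda)$ and $\mu'\in\Gamma(\lambda)$, the bracket can be made negative for $g(e)=\lambda'e$, uniformly for $\lambda'$ near $\lambda$.

By compactness, every neighborhood of $\Gamma$ contains $\hat\mu_n$ with probability at least $1-e^{-cn}$, uniformly over the family. The same holds for $\Gamma(0)$ under $\pi_0$ and for $\Gamma(1)$ under $\pi_1$. Let $3r$ be the distance between the compact sets $\Gamma^0$ and $\Gamma\setminus\Gamma^0$. Let $A_0$ and $A_1$ be the events that $\hat\mu_n$ is within $r$ of the first and of the second. □

### A.2. Splitting equal topics

The *face* of a topic $x$ is the set of probability vectors with the same support. Write $T_x$ for its tangent space. Locally uniformly in $\lambda$ and in admissible $\phi$,

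$$e^{-C|y|}\le m_y\le1, \tag{4}$$

because all $\theta_k$ exceed $1/(2K)$ with positive probability.

When topics move within their faces, each coordinate of $\theta\phi$ changes by a bounded relative amount. Also, by (4), for $\lambda>0$ the conditional moments of $\ell$ under $\mu_{\lambda,\phi}$ grow polynomially in $|y|$. So $F$ is smooth in $\lambda>0$ and along faces, and may be differentiated term by term. Near $\bar\phi$ we have $|\ell|\le C|y|$, and $F/\lambda$ is smooth down to $\lambda=0$.

Let $\beta\sim\text{beta}(1,K\alpha)$ be independent of $\theta\sim D$. Weighting $D$ by $K\theta_k$ adds one to its $k$th parameter, so

$$K\,\mathrm E\big(\theta_kh(\theta)\big)=\mathrm E\,h\big((1-\beta)\theta+\beta e_k\big). \tag{5}$$

For given $(\lambda,\phi)$, define

$$R(\xi)=\sum_y\frac{P(y)}{m_y}\prod_w\xi_w^{\lambda y_w},\qquad \xi_x=(1-\beta)\theta\phi+\beta x,\qquad b(x)=\mathrm E\,\nabla R(\xi_x)\in[0,\infty]^V .$$

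By (5), at $\mu=\mu_{\lambda,\phi}$,

$$\lambda\,\nabla_{\phi_k}\mathcal L(\mu,\phi)=\mathrm E\big(\theta_k\nabla R(\theta\phi)\big)=b(\phi_k)/K. \tag{6}$$

Along faces this is also the gradient of $F$. The point of (6) is that all topics respond to the same vector field $b$.

Now suppose that several topics equal $x$. For $u,u'\in T_x$, put

$$Q_x(u,u')=\mathrm E\big(\beta\,\partial_u\partial_{u'}R(\xi_x)\big),\qquad N_x(u)=\mathrm E\big(\beta^2\partial_u^3R(\xi_x)\big).$$

These expectations are finite. Indeed, if $\phi_k=x$, derivatives of order $j$ along $T_x$ are $O(\tau^{-j})$, where $\tau=\beta+(1-\beta)\theta_k\ge\beta$ and $\mathrm E\,\tau^{-1}<\infty$.

Let $v\in\mathbb R^K$ have sum zero and be supported on the topics equal to $x$. The curve $\phi^\epsilon_k=\phi_k+\epsilon v_ku$ splits these topics. For $j=1,2,3$, (5) gives

$$\mathrm E\big((\theta\cdot v)^jh(\theta\phi)\big)=\frac1K\sum_kv_k\,\mathrm E\Big(\big((1-\beta)\theta\cdot v+\beta v_k\big)^{j-1}h(\xi_x)\Big)=\frac{\sum_kv_k^j}{K}\,\mathrm E\big(\beta^{j-1}h(\xi_x)\big). \tag{7}$$

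The omitted terms vanish because $\sum_kv_k=0$ and the equal topics are exchangeable. The case $j=1$ shows that each $m_y(\lambda,\phi^\epsilon)$ has zero derivative at $\epsilon=0$. Consequently the second and third derivatives of $\log m_y$ are those of $m_y$ divided by $m_y$, and

$$F(\lambda,\phi^\epsilon)=F(\lambda,\phi)+\frac{\epsilon^2\sum_kv_k^2}{2K}\,Q_x(u,u)+\frac{\epsilon^3\sum_kv_k^3}{6K}\,N_x(u)+O(\epsilon^4). \tag{8}$$

When at least three topics equal $x$, we take $v$ with nonzero entries $2,-1,-1$, so that $\sum_kv_k^3\ne0$.

We also need a classical identity (see Cifarelli and Regazzini, 1990), which follows from the gamma representation of $D$. For fixed $x$ and small $t\in\mathbb R^V$,

$$\mathrm E\big(1-t\cdot(\theta\phi-x)\big)^{-K\alpha}=\prod_k\big(1-t\cdot(\phi_k-x)\big)^{-\alpha}. \tag{9}$$

## Appendix B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $\phi_k=\bar x+u_k$ with $u_k\in T$, and let $\bar u$ be the average of the $u_k$. A second-order cumulant expansion gives

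$$\frac{F(\lambda,\phi)}{\lambda}=\bar\ell-\frac12H(\bar u)+\frac{1}{2K(K\alpha+1)}\sum_k(\lambda J-H)(u_k-\bar u)+O(|\phi-\bar\phi|^3). \tag{10}$$

So $\bar\phi$ is a critical point of $F/\lambda$ for every $\lambda$. Its Hessian is negative definite for $0\le\lambda<\lambda_c$, and has a positive direction for $\lambda>\lambda_c$.

At $\lambda=\lambda_c$, take $u$ as in the theorem. Since $\xi_{\bar x}=\bar x$, differentiating $R$ gives

$$Q_{\bar x}(u,u)=\lambda_c\,\mathrm E(\beta)\,(\lambda_cJ-H)(u)=0,\qquad N_{\bar x}(u)=\lambda_c\,\mathrm E(\beta^2)\,\kappa(u)\ne0. \tag{11}$$

By (8), $\bar\phi$ is not a local maximum at $\lambda_c$ either. Therefore

$$\bar\mu\notin\Gamma(\lambda)\quad\text{for }\lambda_c\le\lambda\le1. \tag{12}$$

It remains to show that $\bar\mu$ is isolated in $\bigcup_\lambda\Gamma(\lambda)$. Suppose that $\mu_i\in\Gamma(\lambda_i)$, $\mu_i\ne\bar\mu$, and $(\lambda_i,\mu_i)\to(\lambda,\bar\mu)$. Then $\bar\mu\in\Gamma(\lambda)$, so $\lambda<\lambda_c$ by (12). Each $\lambda_i$ is positive, and $\hat\phi(\mu_i)$ maximizes $F(\lambda_i,\cdot)$ and tends to $\bar\phi$.

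By (10), for large $i$ the only critical point in a fixed neighborhood of $\bar\phi$ is $\bar\phi$ itself. Hence $\mu_i=\mu_{\lambda_i,\bar\phi}=\bar\mu$, a contradiction. Lemma 2 now applies with $\Gamma^0=\{\bar\mu\}$. □

*Proof of Corollary 1.* We may assume that the true topics are positive and not all equal. Their average is $\bar x$. Put $a_k=\sum_w\phi^*_{kw}u_w/\bar x_w$, so that $\sum_ka_k=0$. With $L$ the document length,

$$J(u)-H(u)=\mathrm E\big(L(L-1)\big)\,\mathrm E(\theta\cdot a)^2 .$$

Thus $\lambda_c<1$, and $a\neq0$ for any nonzero $u$ with $H(u)=\lambda_cJ(u)$. Fix such a $u$.

Let $O$ be a small rotation of $\mathbb R^K$ that fixes $(1,\dots,1)$, and replace $\phi^*_k$ by $\sum_lO_{kl}\phi^*_l$. This preserves the mean and covariance of $\theta\phi^*$, and so the first two moments of $y$. It therefore preserves $H$, $J$, $\lambda_c$, and every term of $\kappa(u)$ except the contribution of three distinct word positions to $\mathrm E\,s_1^3$. By (7), that contribution is a positive constant times $\sum_k(Oa)_k^3$.

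For $K\ge3$, the rotations fixing $(1,\dots,1)$ form a connected group that is transitive on spheres in the sum-zero subspace. The cubic is odd and not identically zero there. So $\kappa(u)$ is a nonconstant analytic function of $O$, and cannot vanish for all small rotations.

The set of $\phi^*$ violating the hypothesis of Theorem 1 thus has empty interior. It is semialgebraic, so it has measure zero. This proves the first part. The second follows from (11) and property (G2) below. □

## Appendix C. Proofs of Theorem 2 and Corollary 2

### C.1. Generic properties

Call an admissible $\phi$ *stationary at $\lambda$* if the gradient of $F(\lambda,\cdot)$ along faces vanishes there. Call it *merged at $x$* if at least three topics, and all but at most one, equal $x$.

**Lemma 3.** *Let $K\ge3$. A generic $P$ has full support and the following properties.*

- *(G1) For each $\lambda>0$, the null space of $\lambda J-H$ has dimension at most one.*
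- *(G2) If $\phi$ is merged at $x$ and stationary at $\lambda>0$, and a nonzero $u\in T_x$ has $Q_x(u,\cdot)=0$, then $N_x(u)\ne0$.*
- *(G3) If $\phi$ is merged at $x$ and stationary at $\lambda=1$, then $b_w(x)\neq b(x)\cdot x$ whenever $x_w=0$.*

*Proof.* Full support is immediate. The three properties are unchanged when $P$ is multiplied by a constant, so we ignore the normalization in (1).

For (G1), finitely many of the $\epsilon_y$ parametrize the first and second moments of $y$ by a surjective affine map. The first moments determine $H$. Given these, the second moments determine $J$ by a surjective linear map. So $H^{-1}J$ almost surely has distinct eigenvalues.

For (G2), first let $\phi_1\neq x=\phi_2=\dots=\phi_K$. Fix the faces of $\phi_1$ and $x$, of dimensions $d_1$ and $d_x$. The unknowns $(\lambda,\phi_1,x,u)$, with $|u|=1$, range over a manifold of dimension $d_1+2d_x$. A violation of (G2) solves $d_1+2d_x+1$ equations: $d_1+d_x$ for stationarity, $d_x$ for $Q_x(u,\cdot)=0$, and one for $N_x(u)=0$.

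By Section A.2, each equation has the form

$$\sum_yP(y)\,\frac{\mathcal D_im_y}{m_y}=0 .$$

Here $\mathcal D_i$ is a first derivative in $\phi_1$ or $\phi_2$, a second derivative along $(v_ku)_k$ and $(v_ku')_k$, or the third derivative along $(v_ku)_k$. We claim that at every value of the unknowns, the functions $y\mapsto\mathcal D_im_y$ are linearly independent.

Suppose that a linear combination $\mathcal D$ annihilates every $m_y$. It also annihilates the constant $m_0=1$. The function

$$\zeta\mapsto\mathcal D\,\mathrm E\prod_w(\theta\phi)_w^{\zeta_w}$$

is holomorphic for $\operatorname{Re}\zeta_w>0$ and continuous up to the boundary. It has polynomial growth, because the derivatives are taken along faces. It vanishes on $\lambda\mathbb N^V$. Carlson's theorem says that such a function of one variable is zero if it vanishes on $\lambda\mathbb N$. Applying this in each coordinate shows that our function is identically zero.

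In particular, $\mathcal D$ annihilates all moments of $\theta\phi$. Apply $\mathcal D$ to (9), divide by the right side, and absorb nonzero constants. For all small $t$,

$$\frac{t\cdot a}{1-t\cdot(\phi_1-x)}+t\cdot a'+(t\cdot u')(t\cdot u)+\gamma\,(t\cdot u)^3=0, \tag{13}$$

where $a,a',u',\gamma$ are the coefficients of $\mathcal D$. The terms of degree four give $a=0$, since $\phi_1\ne x$. The terms of degrees one, two and three then give $a'=0$, $u'=0$ and $\gamma=0$. This proves the claim.

Every value of the unknowns therefore has a neighborhood, and a finite set of $M$ documents, such that the equations have full rank in the corresponding $\epsilon_y$. Condition on the other $\epsilon_y$. There is one more equation than there are unknowns. So the solutions, in the unknowns and these $M$ masses together, form a manifold of dimension $M-1$. Its projection to $\mathbb R^M$ is null. Countably many neighborhoods and finitely many faces suffice.

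When all topics equal $x$, the same argument applies with $\phi_1$ and $a$ omitted.

For (G3), admissibility forces one topic, say $\phi_1$, to differ from $x$. Now $\lambda=1$ is fixed, and there are $d_1+d_x$ unknowns. Beyond stationarity there is one extra equation, given by the derivative in $\phi_2$ along $e_w-x\notin T_x$. The $m_y$ are themselves the moments of $\theta\phi$, so independence follows from the first two terms of (13). The same dimension count applies. □

### C.2. Undominated measures

**Lemma 4.** *Let $\mu\in\Gamma_*\setminus\{\bar\mu\}$ and $\phi=\hat\phi(\mu)$.*

1. *The topics are not all equal, and $\mu=\mu_{\lambda,\phi}$ for a unique $\lambda\in(0,1]$.*

2. *For every $k$, the vector $b(\phi_k)$ is finite, and $b_w(\phi_k)\le b(\phi_k)\cdot\phi_k$, with equality when $\phi_{kw}>0$. In particular $\phi$ is stationary at $\lambda$.*

3. *If two topics equal $x$, then $Q_x$ is negative semidefinite on $T_x$. If three do, then $Q_x(u,u)=0$ implies $N_x(u)=0$.*

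*Proof.* Put $e=\mathcal L(\mu)$. We have $e>\bar\ell$, since otherwise $\bar\mu$ would dominate $\mu$. So the topics are not all equal.

The function $f(t)=\partial_tF(t,\phi)=\mathcal L(\mu_{t,\phi},\phi)$ is continuous and nondecreasing, with $f(0+)=\mathcal L(\bar\mu,\phi)\le\bar\ell$. If $f(1)<e$, then (2) gives $I(\mu_{1,\phi})+e-f(1)<I(\mu)$, and $\mu_{1,\phi}$ dominates $\mu$. Hence $f(\lambda)=e$ for some $\lambda\in(0,1]$.

The derivative $f'$ is the average conditional variance of $\ell$. It is positive because $f$ is not constant, so $\lambda$ is unique. By (2) again, $\mu_{\lambda,\phi}$ would dominate $\mu$ if the two differed. This proves part 1.

Part 2 is the first-order condition for maximizing $\mathcal L(\mu,\cdot)$ over a product of simplices, written using (6).

For part 3, take a splitting curve $\phi^\epsilon$, and let $\lambda^\epsilon$ solve $\partial_\lambda F(\lambda^\epsilon,\phi^\epsilon)=e$. The first $\epsilon$-derivative of $F$ vanishes at every temperature, so $\lambda^\epsilon=\lambda+O(\epsilon^2)$. The measure $\mu_{\lambda^\epsilon,\phi^\epsilon}$ has $\mathcal L\ge e$ and does not dominate $\mu$. Its value of $I$ is therefore at least $I(\mu)$, that is,

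$$\lambda^\epsilon e-F(\lambda^\epsilon,\phi^\epsilon)\ \ge\ \lambda e-F(\lambda,\phi).$$

Since $\lambda^\epsilon$ is a critical point of $t\mapsto te-F(t,\phi^\epsilon)$, replacing it by $\lambda$ changes the left side by $O(\epsilon^4)$. Thus

$$F(\lambda,\phi^\epsilon)\le F(\lambda,\phi)+O(\epsilon^4).$$

Comparing with (8), for both signs of $\epsilon$, proves part 3. □

### C.3. Merged topics cannot separate gradually

*Proof of Theorem 2.* Let $P$ have the properties in Lemma 3, and put

$$\Gamma^0=\{\mu\in\Gamma_*:\ \hat\phi(\mu)\text{ has at least }K-1\text{ equal topics}\}.$$

This set is closed and contains $\bar\mu$. It is disjoint from $\Gamma(1)$, because $\hat\phi(\mu)$ is a best fit for $\mu\in\Gamma(1)$. By Lemma 2, it suffices to show that $\Gamma^0$ is open in $\Gamma_*$.

Suppose that $\mu_i\in\Gamma_*\setminus\Gamma^0$ and $\mu_i\to\mu\in\Gamma^0$. Let $(\lambda_i,\phi^{(i)})$ be given by Lemma 4, with associated functions $R_i$ and $b_i$. Then $\phi^{(i)}\to\phi=\hat\phi(\mu)$, and we may assume $\lambda_i\to\lambda\in[0,1]$. Bounded convergence gives $\mu=\mu_{\lambda,\phi}$.

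**Case 1: $\mu=\bar\mu$.** Let $B_i$ be the orthogonal projection of $b_i/\lambda_i$ onto $T$. Near $\bar x$ these vector fields converge, with all derivatives, to a field $B$. Their Jacobians are symmetric, and

$$B(\bar x)=0,\qquad B'(\bar x)=\mathrm E(\beta)\,(\lambda J-H).$$

By Lemma 4, every topic of $\phi^{(i)}$ is a zero of $B_i$ for large $i$, and at least two topics are distinct. All of them tend to $\bar x$, so $B'(\bar x)$ is singular. This forces $\lambda>0$. By (G1), the null space is spanned by one unit vector $u$. By (G2),

$$u\cdot B''(\bar x)(u,u)=N_{\bar x}(u)/\lambda\ne0 .$$

Use the implicit function theorem to solve the components of $B_i=0$ orthogonal to $u$. In a fixed neighborhood of $\bar x$, the solutions form a curve $x_i(t)$ with

$$u\cdot(x_i(t)-\bar x)=t,\qquad B_i(x_i(t))=h_i(t)\,u .$$

The functions $h_i$ converge in $C^2$ to a function $h$ with $h''(0)=u\cdot B''(\bar x)(u,u)\neq0$. So for large $i$, $h_i$ is strictly convex or strictly concave on a fixed interval. It then has exactly two zeros there, and $h_i'>0$ at one of them. At that zero,

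$$Q_{x_i}(\dot x_i,\dot x_i)=\lambda_i\,\dot x_i\cdot B_i'\,\dot x_i=\lambda_ih_i'>0 .$$

By part 3 of Lemma 4, at most one topic sits there. The other $K-1$ topics coincide, contradicting $\mu_i\notin\Gamma^0$.

**Case 2: $\mu\ne\bar\mu$.** Now $\lambda>0$, and after relabeling, $\phi_1\ne x=\phi_2=\dots=\phi_K$. Since $K-1\ge3$, Lemma 4 and (G2) show that

$$Q_x(u,u)<0\quad\text{for every nonzero }u\in T_x. \tag{14}$$

Among the last $K-1$ topics of $\phi^{(i)}$, choose two distinct ones $x_i,x_i'$. Both tend to $x$. We may assume that $u_i=(x_i-x_i')/|x_i-x_i'|$ converges to a unit vector $u\in T$.

Part 2 of Lemma 4 gives $(b_i(x_i)-b_i(x_i'))\cdot(x_i-x_i')\ge0$. Writing the difference as an integral,

$$\mathrm E\int_0^1\beta\;\partial_{u_i}^2R_i\Big((1-\beta)\theta\phi^{(i)}+\beta\big(sx_i+(1-s)x_i'\big)\Big)\,ds\ \ge\ 0. \tag{15}$$

The integrand converges almost surely to $\beta\,\partial_u^2R(\xi_x)$. We must justify passing to the limit and show that $u\in T_x$. Both require care, because $x$ may have zero entries.

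The function $R_i$ is a power series in the variables $\xi_w^{\lambda_i}$, with nonnegative coefficients. By (4), this series has uniformly bounded first and second derivatives on $[0,1]^V$. Its first derivatives are also bounded below, because $P$ gives positive mass to each one-word document. The chain rule then gives, for any vector $u'$,

$$0\le\partial_wR_i(\xi)\le C\xi_w^{\lambda_i-1},\qquad \partial_{u'}^2R_i(\xi)\le\sum_w(u'_w)^2\Big(C\xi_w^{2\lambda_i-2}-c\,\lambda_i(1-\lambda_i)\,\xi_w^{\lambda_i-2}\Big). \tag{16}$$

The same bounds hold for $R$.

*Suppose that $\lambda<1$.* For large $i$, each bracket in (16) is at most $C-c\,\xi_w^{\lambda_i-2}$. The integrand in (15) is therefore bounded above, and Fatou's lemma gives

$$\mathrm E\big(\beta\,\partial_u^2R(\xi_x)\big)\ge0 .$$

If $x_w=0$, then $(\xi_x)_w\le\theta_1$. Moreover $\mathrm E\,\theta_1^{\lambda-2}=\infty$, because $\alpha+\lambda<2$. By (16), the expectation above would be $-\infty$ if $u_w\ne0$ for such a word. Hence $u\in T_x$ and $Q_x(u,u)\ge0$, contradicting (14).

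*Suppose that $\lambda=1$.* Every coordinate of the argument of $R_i$ in (15) is at least $c(1-\beta)\min_k\theta_k$. For large $i$, both upper bounds in (16) are therefore at most a constant times the integrable variable $((1-\beta)\min_k\theta_k)^{-\alpha/2}$. Dominated convergence shows that $b_i(x_i)$ and $b_i(x_i')$ tend to $b(x)$.

If $x_w=0$, then $b_w(x)<b(x)\cdot x$ by Lemma 4 and (G3). The strict inequality persists for large $i$, so part 2 of Lemma 4 gives $x_{iw}=x'_{iw}=0$. Hence $u\in T_x$. Fatou's lemma in (15) again gives $Q_x(u,u)\ge0$, contradicting (14). □

*Proof of Corollary 2.* Apply the information inequality to each document length. It shows that a best fit $\phi$ for $P_0$ has $m_y(1,\phi)=m_y(1,\phi^*)$ for all $y$. So $\theta\phi$ and $\theta\phi^*$ have the same moments. By (9) with $x=0$, the topics agree up to order.

Since $F(1,\cdot)$ is upper semicontinuous, its supremum over the compact set of $\phi$ with $K-1$ equal topics is strictly below $F(1,\phi^*)$. Adding the masses $\epsilon_y$, before normalization, can only lower $F(1,\cdot)$. It lowers $F(1,\phi^*)$ by at most $C\sum_y\delta_y|y|$. When this sum is small, the hypothesis of Theorem 2 still holds. □

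## Appendix D. Proofs of the propositions

*Proof of Proposition 1.* By (12) and compactness, there is $\lambda_1\in(0,\lambda_c)$ with $\bar\mu\notin\Gamma(\lambda_1)$. The lower bound used for (3) then gives

$$\liminf_n\,n^{-1}\log z(\lambda_1)>\lambda_1\bar\ell .$$

On the other hand, if $I(\mu)<\infty$ and $\mu$ is near $\bar\mu$, then Lemma 1, (2) and (10) give

$$\lambda_1\mathcal L(\mu)-I(\mu)\le F(\lambda_1,\hat\phi(\mu))\le\lambda_1\bar\ell,$$

with equality throughout only at $\bar\mu$. Choose $r$ so that this holds on the closed ball of radius $2r$ about $\bar\mu$. Since $\mathcal L(\mu)\ge\bar\ell$, the measure $\bar\mu$ is the unique maximizer of $\lambda\mathcal L-I$ on this ball for every $\lambda\le\lambda_1$.

Let $A=\{W(\hat\mu_n,\bar\mu)\le2r\}$, and apply the proof of Lemma 2 within the ball. It gives $\log\tilde z(\lambda_1)\le n\lambda_1\bar\ell+o(n)$, which proves part 3. It also gives

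$$\widetilde\Pi\big(W(\hat\mu_n,\bar\mu)\ge r\big)\le e^{-cn}.$$

Part 1 follows from the definition of $\tilde z$ and differentiation under the integral. For part 2, the law of the chain at every time is at most $\Pi/\Pi(A)$, which equals $\widetilde\Pi$ on $A$. The chain can leave $A$ only from a state with $W(\hat\mu_n,\bar\mu)\ge r$. So it leaves within $S$ steps with probability at most $Se^{-cn}$, and this bounds the total variation distance. □

*Proof of Proposition 2.* If the count vector $y$ occurs $n_y$ times, give its $i$th copy the time $i/n_y$, and sort the documents by time. Any $k$ consecutive documents then contain between $(k-C)P_n(y)$ and $(k+C)P_n(y)$ copies of each $y$. Let $F_n(\phi)=\sum_yP_n(y)\log m_y(1,\phi)$. Since $m_y\le1$, their log likelihood, with proportions integrated out, lies between $(k+C)F_n(\phi)$ and $(k-C)_+F_n(\phi)$.

Let $\Lambda=\max F_n$, which is bounded in $n$ and attained at some $\phi^\circ$. The topics of the form $(1-1/n)\phi^\circ+\phi'/n$, with $\phi'$ arbitrary, have prior mass at least $n^{-C}$ and satisfy $F_n\ge\Lambda-C/n$. So the normalizing constant $z_m$ of $\pi^{(m)}$ obeys

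$$n^{-C}e^{m\Lambda}\le z_m\le Ce^{m\Lambda}.$$

This has two consequences. First, a deletion is accepted with probability at least $\min(1,z_m/z_{m-1})\ge n^{-C}$. Second, let $\omega_i$ be the state $\omega$ truncated to its first $i$ documents. For $\omega\sim\pi^{(m)}$ and $i\le m$, the density of $\omega_i$ with respect to $\pi^{(i)}$ is

$$\frac{z_i}{z_m}\prod_{i<j\le m}m_{y_j}(1,\phi)\le n^C .$$

We finish with a path argument on the tree of truncations, in the manner of Sinclair and Jerrum (1989). For a function $f$, let $\bar f$ be its mean under $\pi^{(0)}$. For a state $\omega$ with $m$ documents, Cauchy–Schwarz gives

$$(f(\omega)-\bar f)^2\le(n+1)\Big[(f(\omega_0)-\bar f)^2+\sum_{i=1}^m\big(f(\omega_i)-f(\omega_{i-1})\big)^2\Big].$$

Average over the stationary law and use the two consequences. The first term is controlled by the move that redraws $\phi$, and the others by deletions. The variance of $f$ is therefore at most $n^C$ times the Dirichlet form of the chain. □
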